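\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\hh}{\mathfrak h}

\begin{document}

\title{The information capacity of cooperative pulse-coupled networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider networks of $m$ non-identical cells with fixed reset states, coupled all-to-all by instantaneous positive pulses, each at least $1/K$ of the largest goal level. Catsigeras proved that they synchronize, and generate a bounded amount of information, when $m$ exceeds about $K^2$. We determine, for all $m$ and $K$, how large the entropy of their spike code can be. The supremum lies between $\log_2\rho$ and $\log_2(\rho+1)$, where $\rho$ is the spectral radius of an explicit finite graph. The lower bound is given by one network of two-dimensional cells with equal interactions. For $m\ge3$, the amount of information can be infinite if and only if $m\le 2K-3$, and then one-dimensional cells already give robustly positive entropy. For $1\le 2K-2-m\le m/10$ we compute the supremum up to $O(\log m)$. As $K\to\infty$ it becomes $m\log_2\frac{1+\sqrt5}2+O(1)$ bits per spiking instant. If avalanches are driven by the positive interactions only, antagonist cells cannot improve this ceiling.
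\end{abstract}

{\footnotesize\noindent{\em MSC} 2020: Primary: 37N25, 92B20; Secondary: 37B10, 37B40, 94A17, 34D06.}

\section{Introduction}

Positive instantaneous pulses tend to synchronize the cells that exchange them. Mirollo and Strogatz \cite{MS} proved this for identical oscillators with concave rise, and Bottani \cite{B} studied wider classes of integrate and fire oscillators. Catsigeras and Guiraud \cite{CG} proved that every orbit of a sufficiently large, completely excitatory network of leaky neurons synchronizes.

In \cite{C13}, Catsigeras removed almost all assumptions on the free dynamics of the cells. She also introduced the amount of information $H$ of a network and its growth rate, the entropy $h$. Let $K$ be the ratio between the largest goal level and the smallest interaction. Her theorems give periodic synchronization and $H\le\log_2(1+K)$ when $\sqrt m>\max\{\sqrt3,K+1\}$. The sequel \cite{C14} keeps this quadratic hypothesis. The introduction of \cite{C13} also suggests that antagonist cells are needed if a network is both to protect its cells and to generate much unpredictable information.

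\subsection{The object and the method}

We ask how far the bound on the information extends, and what replaces it where it fails. Our object is the \emph{capacity} $\hh(m,K)$, the supremum of $h$ over all fully cooperative networks with $m$ cells and ratio at most $K$.

There are two obstructions to the sequence of clusters of such a network. First, a cell cannot receive $K$ spikes without spiking. Second, cells that have just been reset remember nothing, so those that spike again at once must do so in a prescribed order. We show that there is essentially no other obstruction. To do so we store the whole future of the code in the length of each inter-spike interval, and we build cells that read this length.

\subsection{The hypotheses}

We use the model of \cite{C13}, with the avalanche rule written out in \cite{C14}. The upper bounds hold for cells of any dimension. The examples use cells of dimension one or two, with smooth velocities designed for the purpose. As in \cite{C13}, the entropy counts the patterns arising from all initial states. We do not claim that the chaotic orbits are attracting or typical.

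\subsection{The results}

\subsubsection{Results about the capacity and the threshold}

Theorem \ref{tCap} determines $2^{\hh(m,K)}$ within an additive error of $1$, for every $m$ and $K$. If $K\ge(\frac12+\varepsilon)m$, the resulting error in $\hh$ is exponentially small in $m$.

Theorem \ref{tThr} shows that the conclusions of \cite{C13} on periodic synchronization and information hold down to $m=2K-1$. This part is an elementary sharpening of the counting in \cite{C13,C14}. Non-synchronizing orbits in small networks were already found in \cite[Proposition 4.2]{CG}. Our point is that two cells fewer are enough for positive entropy, whereas one cell fewer is not. Theorem \ref{tOn} describes the onset: the capacity is about $\frac s2\log_2\frac{em}{2s}$ when $1\ll s=2K-2-m\ll m$. For instance, $K-1=0.55\,m$ gives about $0.19\,m$ bits per spiking instant for large $m$.

Chaos in excitatory networks has been observed numerically in other models \cite{OPT,ZRSC}. Memmesheimer and Timme \cite{MT} design networks that exhibit one prescribed periodic pattern, and Cessac \cite{Ce} codes a discrete time model by its spike patterns. We know of no earlier determination of the largest entropy that is compatible with a given size and coupling.

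\subsubsection{Results about protection and antagonism}

Theorem \ref{tSc} reaches the leading term of the onset law with one-dimensional cells. Along the orbits constructed there, every protection factor is at least $1-3/K$. Theorem \ref{tGold} shows that, as $K\to\infty$, cooperative networks generate essentially as much entropy as networks with interactions of any sign, under the avalanche convention of \cite{CG}. So in this model antagonism is not needed for the combination of features discussed in \cite{C13}.

Counting constrained sequences by a spectral radius is Shannon's method \cite{Sh}; see \cite{LM} for it and for the golden mean shift. Information bounds for a single refractory neuron go back to MacKay and McCulloch \cite{MM}. Realizing itineraries by covering intervals is also a standard device.

\medskip
Section \ref{sDef} fixes the model and Section \ref{sStat} states the theorems. Sections \ref{sUp} to \ref{sGold} contain the proofs.

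\section{Definitions and assumptions}\label{sDef}

Throughout, $m,K\ge2$ are integers, $[m]=\{1,\dots,m\}$ and $\varphi=(1+\sqrt5)/2$.

\begin{definition}[Cells]
The state $x_i$ of cell $i$ lies in a compact manifold, possibly with boundary and corners. Between pulses it follows an autonomous flow. The \emph{satisfaction variable} $S_i(x_i)$ obeys $\dot S_i=g_i(x_i)>0$ until it reaches the \emph{goal} $\theta_i>0$. Exactly one state, the \emph{reset state}, has $S_i=0$, and initially $0\le S_i<\theta_i$. A pulse of size $w$ that does not make the cell spike changes its state by a deterministic rule which adds $w$ to $S_i$.

A cell is \emph{scalar} if its state is $S_i$ itself. It is \emph{planar} if its state is a pair $(S,y)$ and pulses act by $(S,y)\mapsto(S+w,y)$.
\end{definition}

\begin{definition}[Clusters]
Let $\Delta_{ji}$ be the action of cell $j$ on cell $i\neq j$. Let $t_1<t_2<\cdots$ be the instants at which some cell reaches its goal along the flow. The \emph{cluster} $I_n$ is the smallest set $I$ that contains every $i$ satisfying
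\begin{equation}\label{eAv}
S_i(t_n^-)+\sum_{j\in I\setminus\{i\}}\Delta_{ji}\ge\theta_i .
\end{equation}
The cells of $I_n$ spike and go to their reset states. Each other cell $i$ receives the pulse $\sum_{j\in I_n}\Delta_{ji}$. The sequence $(I_n)$ is the \emph{code}, and the cluster $[m]$ is the \emph{grand coalition}.

We denote by $\mathcal C(m,K)$ the class of networks of $m$ cells such that
\[
\max_j\theta_j\le K\min_{i\ne j}\Delta_{ij}.
\]
\end{definition}

Negative actions appear only in Theorem \ref{tGold}. There, as in \cite{CG}, only the positive actions are counted in \eqref{eAv}. The variables $S_i$ may then become negative, and they still increase between pulses.

\begin{definition}[Information, entropy and capacity]
Following \cite{C13}, let $\mathcal P_k$ be the set of words of $k$ consecutive clusters that occur infinitely often in the code of some orbit. Put
\[
H=\sup_k\log_2\#\mathcal P_k,\qquad h=\limsup_{k\to\infty}\frac1k\log_2\#\mathcal P_k .
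\]
The \emph{capacity} $\hh(m,K)$ is the supremum of $h$ over $\mathcal C(m,K)$.
\end{definition}

\begin{definition}[Protection and robustness]
The \emph{protection factor} of cell $i$ between two of its consecutive spikes is the total action sent to it in that time, divided by $\theta_i$. The instant of the second spike is included, as in \cite{C13}. A property is \emph{robust} if it persists under all small changes of the $\theta_i$, of the $\Delta_{ij}$, and of the $g_i$ in the $C^1$ topology.
\end{definition}

\begin{definition}[Admissible words]
A word $(I_n)$ of nonempty proper subsets of $[m]$ is \emph{admissible} if it has the following two properties.
\begin{itemize}
\item[(G)] Every block of consecutive clusters whose sizes add up to at least $K$ has union $[m]$.
\item[(O)] For all $n$ we have $I_{n+1}\not\subset I_n$, and $I_n\cap I_{n+1}=I_n\cap\{1,\dots,r\}$ for some $r\in\{0,\dots,m\}$ depending on $n$.
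\end{itemize}
\end{definition}

\begin{definition}[The graph $\Gamma(m,K)$]
Its vertices are the vectors $c\in\{0,\dots,K-1\}^m$ for which $I(c)=\{i:c_i=0\}$ is nonempty and proper. There is an edge $c\to c'$ if the pair $(I(c),I(c'))$ satisfies (O) and
\begin{equation}\label{eUpd}
c'_i=c_i+|I(c')|\quad\text{for all }i\notin I(c').
\end{equation}
The graph $\Gamma(m,\infty)$ has the nonempty proper subsets of $[m]$ as vertices, and its edges are given by (O). In both cases $\rho(m,K)$ denotes the spectral radius of the adjacency matrix.
\end{definition}

The coordinate $c_i$ counts the spikes received by $i$ since its last reset. A path, without its first vertex, spells an admissible word. Conversely, an admissible word lifts to a path that starts with $c_i=|I_1|$ for $i\notin I_1$. A path is determined by its word and its first vertex. Hence $\rho(m,K)$ is the exponential growth rate of the number of admissible words. In particular it is nondecreasing in $K$.

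\section{Mathematical statements}\label{sStat}

\begin{theorem}[Capacity]\label{tCap}
For all $m,K\ge2$,
\[
\rho(m,K)\le 2^{\hh(m,K)}\le\rho(m,K)+1 .
\]
There is one network of planar cells, with all $\theta_i=K$ and all $\Delta_{ij}=1$, in which every bi-infinite path of $\Gamma(m,K)$ is the code of a complete orbit. This network satisfies $2^h\ge\rho(m,K)$.
\end{theorem}

The proof occupies Sections \ref{sUp} and \ref{sLow}.

\begin{theorem}[Threshold]\label{tThr}\leavevmode
\begin{itemize}
\item[(a)] If $m\ge2K-1$, every orbit of every network in $\mathcal C(m,K)$ eventually repeats the grand coalition with a period $p\le K$, and $H\le\log_2K$.
\item[(b)] If $m=2K-2$, every network in $\mathcal C(m,K)$ has $H<\infty$, and one of them has $H\ge\log_2\binom m{m/2}$.
\item[(c)] If $3\le m\le2K-3$, some network of scalar cells in $\mathcal C(m,K)$ robustly satisfies $h\ge\log_2\varphi$, and hence $H=\infty$.
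\end{itemize}
\end{theorem}

Parts (a) and (b) are proved in Section \ref{sOn}, and Part (c) in Section \ref{sSc}. For the next statements put
\[
s=2K-2-m,\qquad \nu(z)=\frac{z+z^3}2+\sqrt{1+\frac{(z-z^3)^2}4}.
\]

\begin{theorem}[Onset of the entropy]\label{tOn}
If $1\le s\le m/10$, then
\[
\hh(m,K)=\frac12\min_{0<z\le1}\log_2\frac{\nu(z)^m}{z^s}+O(\log m)
=\frac s2\log_2\frac{em}{2s}+O\Big(\frac{s^3}{m^2}+\log m\Big),
\]
with absolute implied constants.
\end{theorem}

The proof is in Section \ref{sOn}.

\begin{theorem}[Scalar cells with high protection]\label{tSc}
If $K\le m\le2K-7$, some network of scalar cells in $\mathcal C(m,K)$ robustly satisfies
\[
h\ge\frac12\log_2\binom{K-4}{s-4}.
\]
In this network the bound is achieved by orbits along which every protection factor is at least $1-3/K$.
\end{theorem}

The proof is in Section \ref{sSc}. By Stirling's formula, for $5\le s\le m/10$ this bound is within $O(s^3/m^2+\log m)$ of the capacity.

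\begin{theorem}[The golden ceiling]\label{tGold}
Every network of $m\ge2$ cells, with actions of arbitrary signs under the convention of Section \ref{sDef}, satisfies
\[
2^h\le\rho(m,\infty)+1\le\varphi^{m+2}.
\]
On the other hand,
\[
\lim_{K\to\infty}\rho(m,K)=\rho(m,\infty)\ge\varphi^{m-2}.
\]
\end{theorem}

The proof is in Section \ref{sGold}.

\section{The proof of the upper bound}\label{sUp}

Every code of a network in $\mathcal C(m,K)$ satisfies (G). Indeed, a cell absent from a block of total size at least $K$ would have received at least its goal.

We also use an observation from \cite{C13}. After a grand coalition the state of the network is always the same. So all orbits with infinitely many grand coalitions end in one periodic orbit. If this orbit has $p$ clusters per period, it contributes at most $p$ words to each $\mathcal P_k$. We put $p=0$ if there is no such orbit. All other recurrent words consist of proper clusters.

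\begin{lemma}\label{lNest}
Fix a network, a set $I$ and an integer $e\ge0$. Consider all orbits and all $n$ such that $I_n=I$ and $I_{n+1},\dots,I_{n+e}\subset I$.
\begin{itemize}
\item[(A)] The clusters $I_{n+1},\dots,I_{n+e}$ are determined by $I$.
\item[(B)] If $B=I_{n+e+1}\setminus I$ is nonempty, then $I_{n+e+1}$ is determined by $I$, $e$, $B$ and the number $|I_{n+e+1}\cap I|$.
\end{itemize}
\end{lemma}

\begin{proof}
The cells of $I$ start from their reset states at $t_n$. Until a cell outside $I$ spikes, they evolve as an isolated subnetwork. This gives (A). It also shows that, for $i\in I$, the value $S_i(t_{n+e+1}^-)$ is an increasing function of $\tau=t_{n+e+1}-t_{n+e}$, and that this function depends only on $i$, $I$ and $e$.

Let $R=I_{n+e+1}\cap I$. We claim that $R$ is the smallest subset of $I$ such that every cell of $I$ triggered by $B\cup R$, in the sense of \eqref{eAv}, belongs to $R$. It clearly has this property. If a proper subset $R'$ of $R$ also had it, then $B\cup R'$ would trigger no cell outside itself. This contradicts the minimality of the cluster.

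Thus, for fixed $I$, $e$ and $B$, the set $R$ is nondecreasing in $\tau$. The possible sets $R$ form a chain, which has at most one member of each size.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{tCap}]
Let $N_j(c)$ be the number of paths of length $j$ that start at $c$. An edge leaving $c$ is specified by $B=I(c')\setminus I(c)$ and $u=|I(c')\cap I(c)|$. Replacing $I(c')\cap I(c)$ by any other $u$-element subset of $I(c)$, and applying \eqref{eUpd}, only permutes the coordinates of $c'$. By induction on $j$, it follows that $N_j$ is invariant under permutations of the coordinates.

Take a word $I_1,\dots,I_k$ of proper clusters that occurs in some code. Define its \emph{leaders} $M_1,\dots,M_j$ as follows. The first is $M_1=I_1$, and $M_{l+1}$ is the first cluster after $M_l$ that is not contained in $M_l$. By Lemma \ref{lNest}(A), the word is determined by the leaders and their positions.

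A cell absent from several consecutive leaders is also absent from the clusters between them. So the sequence of leaders satisfies (G). Put $c^1_i=0$ for $i\in M_1$ and $c^1_i=|M_1|$ otherwise. Applying \eqref{eUpd} along the leaders then gives vertices $c^1,\dots,c^j$ of $\Gamma(m,K)$.

Fix the positions of the leaders. By Lemma \ref{lNest}(B), once $M_l$ is known, $M_{l+1}$ is determined by the pair $(B,u)=(M_{l+1}\setminus M_l,\,|M_{l+1}\cap M_l|)$. Moreover, $c^{l+1}$ is a permutation of the endpoint of the edge leaving $c^l$ with the same pair. By backward induction on $l$, there are at most $N_{j-l}(c^l)$ ways to continue the leaders from $M_l$.

Write $\rho=\rho(m,K)$. For each $\varepsilon>0$ there is $C$ such that $N_j\le C(\rho+\varepsilon)^j$ for all $j$. Hence
\[
\#\mathcal P_k\le p+2^mC\sum_{j=1}^k\binom{k-1}{j-1}(\rho+\varepsilon)^{j-1}
=p+2^mC(1+\rho+\varepsilon)^{k-1}.
\]
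Therefore $2^h\le\rho+1$.
\end{proof}

\section{The proof of the lower bound}\label{sLow}

We take $\theta_i=K$ and $\Delta_{ij}=1$, so a cluster $I$ sends the pulse $|I|$. If $\Gamma(m,K)$ has no bi-infinite path, then $\rho=0$ and there is nothing to prove.

\subsection{Storing the code in the inter-spike intervals}

For each edge $e$ fix a number $r(e)$ as in (O). Choose pairwise disjoint nondegenerate compact intervals
\[
J_e\subset\big(2r(e)+1,\;2r(e)+2\big).
\]
Let $F$ map each $J_e$ affinely onto $[1,2m+2]$, which contains all these intervals. For a path $\omega=(e_1,\dots,e_K)$, let $J_\omega$ be the set of $\tau$ such that $F^{l-1}(\tau)\in J_{e_l}$ for $1\le l\le K$. The sets $J_\omega$ are finitely many disjoint compact intervals.

Let $c^0,\dots,c^K$ be the vertices of $\omega$, and let $i\in I(c^0)\setminus I(c^1)$. Then $r(e_1)<i$, so $J_\omega\subset(1,2i)$. The $i$-th counter increases at each step until it is reset, and it never exceeds $K-1$. So there is a least $\ell\in\{2,\dots,K\}$ with $i\in I(c^\ell)$. For $\tau\in J_\omega$ put
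\[
w_i(\tau)=c_i^{\ell-1}\in[1,K-1],\qquad T_i(\tau)=\tau+F(\tau)+\dots+F^{\ell-1}(\tau).
\]
Here $T_i$ is the intended time from the reset of $i$ to its next spike, and $w_i$ is the total pulse that it will receive before that spike.

Let $\epsilon=1/(4K(m+1))$, so that $\epsilon T_i\le\frac12$. Fix a smooth function $\Psi$ with $\Psi=0$ on $(-\infty,0]$, $\Psi'>0$ on $(0,\infty)$ and $\Psi(1)=K$. On the intervals $J_\omega$ just considered, define
\begin{equation}\label{eY}
Y_i(\tau)=\Psi^{-1}\big(K-w_i(\tau)-\epsilon T_i(\tau)\big)-\big(T_i(\tau)-\tau\big).
\end{equation}
The first term lies in $(0,1)$, and $T_i(\tau)-\tau\ge1$. So $Y_i(\tau)<0$.

\subsection{The cells}

Extend $Y_i$ to a smooth function on $[0,2m+3]$ with $Y_i(0)=0$ and $Y_i=2$ on $[2i,2m+3]$. Choose a smooth $U_i$ with $U_i'>0$ and
\[
U_i(t)=\epsilon t\ \text{ on }[0,2i],\qquad U_i(2i+1)=K-\tfrac12,\qquad U_i(2m+3)=K .
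\]
The arc $\gamma_i=(U_i,Y_i)$ is disjoint from the closed region
\[
Q=\{(S,y):1\le S\le K,\ y\le1\}.
\]
Take a smooth function $\chi$ with values in $[0,1]$, equal to $1$ on the arc and to $0$ on $Q$. The free dynamics of cell $i$ is
\[
(\dot S,\dot y)=\chi(S,y)\,\gamma_i'\big(U_i^{-1}(S)\big)+\big(1-\chi(S,y)\big)\big(\epsilon+\Psi'(y),\,1\big).
\]
Here $\dot S$ is bounded below by a positive constant and $\dot y$ is bounded. So for large $C$, the triangle $\{|y|\le CS,\ S\le K\}$ is preserved by the flow and by the pulses until the cell spikes. We take it as the state space. Its only point with $S=0$ is the origin, from which the free trajectory is $\gamma_i$.

\subsection{The orbits}

Let $(c^n)_{n\in\mathbb Z}$ be a path, with edges $e_n=(c^{n-1},c^n)$ and clusters $I_n=I(c^n)$. By nested intervals there are $\tau_n\in J_{e_n}$ with $\tau_{n+1}=F(\tau_n)$ for all $n$. Choose instants with $t_n-t_{n-1}=\tau_n$.

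Provisionally, reset each cell $i$ at the instants $t_n$ with $i\in I_n$, and give it the pulse $|I_n|$ at the other instants. We check that the resulting motion obeys the rules of the network. Let $i\in I_{n-1}$, and measure the time $t$ from $t_{n-1}$.

\emph{First case: $i\in I_n$.} Then $i\le r(e_n)$, so $2i+1<\tau_n<2m+3$. The cell follows $\gamma_i$, and $K-\frac12<S_i(t_n^-)<K$.

\emph{Second case: $i\notin I_n$.} At $t=\tau_n$ the cell jumps from $(\epsilon\tau_n,Y_i(\tau_n))$ into $Q$. From then on,
\[
y=Y_i(\tau_n)+t-\tau_n,\qquad S=\epsilon t+w(t)+\Psi(y),
\]
where $w(t)$ is the total pulse received so far. By \eqref{eY}, $y$ stays below $1$ up to the time $T_i(\tau_n)$, and $S$ reaches $K$ along the flow exactly at that time. Since $S$ is strictly increasing, it is below $K$ at all earlier times, also just after each pulse. The time $T_i(\tau_n)$ corresponds to the next cluster that contains $i$.

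Thus no cell reaches its goal between the instants $t_n$. At $t_n$, the cells of the nonempty set $I_n\setminus I_{n-1}$ reach their goals. They trigger the cells of $I_n\cap I_{n-1}$, by the first case. Every cell outside $I_n$ stays below $K$ after receiving $|I_n|$, by the second case. So the motion is an orbit with code $(I_n)$.

Finally, choose a strongly connected component of $\Gamma(m,K)$ with spectral radius $\rho$. It contains at least $\rho^k$ paths of length $k$, and each extends to a periodic path. Their words are therefore recurrent, and $\#\mathcal P_k\ge\rho^k/K^m$. This completes the proof of Theorem \ref{tCap}.\hfill$\Box$

\section{The proofs of the threshold and of the onset law}\label{sOn}

Put $q=K-1$, so that $s=2q-m$. Call a cluster \emph{large} if it has at least $m-q=q-s$ cells.

\begin{lemma}\label{lLarge}
Consider a word of nonempty proper subsets that satisfies \emph{(G)}.
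\begin{itemize}
\item[(A)] Every cluster has at most $q$ cells, and among any $K$ consecutive clusters one is large.
\item[(B)] Assume $0\le3s<m$. Let $A_0,\dots,A_L$ be the successive large clusters. Let $b_l$ be the total size of the clusters strictly between $A_{l-1}$ and $A_l$, and put $b_0=b_{L+1}=0$. Then the block from $A_{l-1}$ to $A_l$ has union $[m]$, and
\[
b_l+|A_l|+b_{l+1}\le q\qquad(0\le l\le L).
\]
\end{itemize}
\end{lemma}

\begin{proof}
The bound on the sizes is (G) for a single cluster. Start at any cluster and take the shortest block of total size greater than $q$. Its union is $[m]$, while the clusters before its last one contain at most $q$ cells. So its last cluster is large. This gives (A).

Starting at $A_l$, the same argument gives $|A_l|+b_{l+1}\le q$, and hence $b_{l+1}\le s$. Therefore $b_l+|A_l|+b_{l+1}\le q+s<m$. The corresponding block cannot have union $[m]$, so by (G) its total size is at most $q$. Finally, $|A_{l-1}|+|A_l|\ge m-s>q$, so the block from $A_{l-1}$ to $A_l$ has union $[m]$.
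\end{proof}

\subsection{Proof of Theorem \ref{tThr}, Parts (a) and (b)}

If $m\ge2K-1$, then $m-q>q$. By Lemma \ref{lLarge}(A), any $K$ consecutive clusters must include the grand coalition. The observation at the start of Section \ref{sUp} gives (a).

If $m=2K-2$, then $s=0$. By the lemma, a code with finitely many grand coalitions eventually alternates between a set of size $m/2$ and its complement. Hence $\#\mathcal P_k\le p+\binom m{m/2}$ for all $k$. Each such alternation is a closed path of $\Gamma(m,K)$, so the network of Section \ref{sLow} exhibits all of them. This gives (b).\hfill$\Box$

\subsection{Proof of Theorem \ref{tOn}}

\paragraph{Step 1: the parameter $z$.}
The number $\nu=\nu(z)$ is the top eigenvalue of $\left(\begin{smallmatrix}z&1\\1&z^3\end{smallmatrix}\right)$. Write its eigenvector as $(1,v)$. Then
\begin{equation}\label{eEig}
\nu=z+v,\qquad \nu v=1+z^3v,\qquad \nu'=\frac{1+3z^2v^2}{1+v^2}.
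\end{equation}
It follows that $1/v-v=z-z^3$. So, for $0\le z\le1$, we have $\ln(1/v)\le z/2$ and $0.8\le v\le1$. Also $v+1/v\le2+z^2/4$. Therefore
\[
Z:=\nu(1+v^2)=z+2v+z^3v^2\le2+\tfrac14z^2+2z^3\le2(1+3z^2v^2).
\]
Thus $\nu'/\nu\ge\frac12$ on $[0,1]$, and $\ln\nu\ge z/2$. For $z\le\frac15$ we also have $\nu'/\nu\le1.12/1.64<0.7$.

Let $\sigma=s/m\le\frac1{10}$. From now on, $z$ is a minimizer of $\ln\nu(z)-\sigma\ln z$ on $(0,1]$. This function tends to infinity at $0$, and its derivative is positive for $z>2\sigma$. Hence
\[
z\le2\sigma\le\tfrac15,\qquad \sigma=z\nu'/\nu\le0.7z .
\]
Define
\[
\Lambda=\tfrac12(m\ln\nu-s\ln z),\qquad E=zq+z^2(m-q).
\]
We will need
\begin{equation}\label{eE}
zq+s\ln(1/v)\le E\le\Lambda .
\end{equation}
The first inequality follows from $\ln(1/v)\le z/2$, $m-q=m(1-\sigma)/2$ and $\sigma\le z(1-\sigma)$. For the second,
\[
\frac{2E}m=z(1+\sigma)+z^2(1-\sigma)\le1.3z\le\frac z2(1+\ln5)\le\frac{2\Lambda}m .
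\]

Since $\ln\nu(z)=z/2+O(z^3)$, we have $2\Lambda/m=\sigma\ln\frac e{2\sigma}+O(\sigma^3)$. It remains to prove that $\hh(m,K)=\Lambda/\ln2+O(\log m)$.

\paragraph{Step 2: the lower bound.}
For $s\le2$ we have $\Lambda=O(\log m)$, and the bound is trivial. Let $s\ge3$. Take an integer $b$ with $1\le b\le s/3$, and put
\[
r=s-3b,\qquad a=q-2b,\qquad u=a-r=m-a-b .
\]
After a cluster $A$ of size $a$, place any set $B\subset[m]\setminus A$ of size $b$. Then place the cluster $A'$ formed by the $u$ cells outside $A\cup B$ and any $r$ cells of $A$. It has size $a$, so we can repeat the procedure.

Consecutive clusters are disjoint, so (O) holds. A block that misses a cell contains at most one of the clusters $A,A',\dots$. Its total size is then at most $a+2b=q$, so (G) holds. Consequently
\[
\rho(m,K)^2\ge\binom{u+r}r\binom{u+b}b .
\]

The integers $r,u,b$ satisfy $r+2u+b=m$ and $r+3b=s$. By \eqref{eEig} and $\sigma=z\nu'/\nu$, so do the real numbers
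\[
(r^*,u^*,b^*)=\frac mZ\,(z,\;v,\;z^3v^2).
\]
Choose $b=\max\{1,\lfloor b^*\rfloor\}$. Then the two triples differ by $O(1)$. Stirling's formula and \eqref{eEig} give
\[
2\ln\rho\ge r^*\ln\frac\nu z+u^*\ln\frac\nu v+b^*\ln\frac\nu{z^3}+u^*\ln(\nu v)-O(\log m)=2\Lambda-O(\log m).
\]

\paragraph{Step 3: weights for the upper bound.}
By Lemma \ref{lLarge}(A), it suffices to count admissible words of $k+1$ clusters that begin and end with large clusters. We use the notation of Lemma \ref{lLarge}(B). Let $j_l$ be the number of clusters in the $l$-th \emph{gap}, strictly between $A_{l-1}$ and $A_l$. Then $\sum_l(j_l+1)=k$.

Fix $A_0$, all the $j_l$, and all the sizes $|I_n\cap I_{n+1}|$. There are at most $2^m(2m+2)^k$ choices. By (O), the word is now determined by the sets $I_{n+1}\setminus I_n$.

Put $r_l=|A_{l-1}|+b_l+|A_l|-m$. Adding two consecutive inequalities of Lemma \ref{lLarge}(B), we get
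\[
r_l+b_{l-1}+b_l+b_{l+1}\le s .
\]
Call a gap \emph{empty} if $j_l=0$, and regard the gaps $0$ and $L+1$ as empty. Let $d_l\in\{0,1,2\}$ be the number of empty neighbours of gap $l$. Summing the last inequality over the nonempty gaps gives
\[
\sum_{j_l\ge1}\big(r_l+(3-d_l)b_l-s\big)\le0 .
\]
For $1\le l\le L$ define
\[
\Omega_l=v^{|A_{l-1}|-|A_l|}\cdot
\begin{cases}1,&j_l=0,\\ z^{\,r_l+(3-d_l)b_l-s},&j_l\ge1.\end{cases}
\]
Every word satisfies $\prod_l\Omega_l\ge v^m$. So the number of words is at most $v^{-m}$ times the sum of these products. We bound this sum one gap at a time.

\paragraph{Step 4: the sum over one gap.}
Fix $A=A_{l-1}$. If the gap is empty, then $A_l\setminus A=[m]\setminus A$. So there is at most one choice of $A_l$, and $\Omega_l\le v^{-s}$.

Suppose that $j=j_l\ge1$, and put $d=d_l$ and $\zeta=z^{3-d}\le z$. Let $n_i\ge1$ be the number of spikes of cell $i$ in the block from $A$ to $A_l$. Let $n_i'$ be the number of those in the gap. Then
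\[
\Omega_l=z^{-s}v^{|A|-m}\prod_{i=1}^m\omega_i,\qquad
\omega_i=z^{n_i-1}\,\zeta^{n_i'}\,v^{\mathbf 1[i\notin A_l]} .
\]
In the spike pattern of each cell in this block, erase every spike that immediately follows another. This does not decrease $\omega_i$, because $z\zeta\le1$ and $z\le v$. The resulting patterns are nonzero and have no two consecutive spikes. They also determine the sets $I_{n+1}\setminus I_n$ of the block. Hence
\[
\sum\Omega_l\le z^{-s}\,F_j^{|A|}\,(G_j/v)^{m-|A|}.
\]
Here $F_j$ and $G_j$ are the sums of $\omega_i$ over all such patterns, for $i\in A$ and for $i\notin A$ respectively. Directly from the definition,
\[
F_0=v,\qquad F_1=z+v=\nu,\qquad G_1=1+\zeta v,
\]
and for $j\ge1$,
\[
F_{j+1}=F_j+z\zeta F_{j-1},\qquad G_{j+1}=G_j+\zeta F_j .
\]
We have $\zeta\nu\le zG_1$, because $\zeta(z+v-zv)\le z$. By induction,
\[
F_j\le\nu(1+z^2)^{j-1},\qquad G_j\le G_1(1+z)^{j-1}.
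\]
By \eqref{eEig}, $G_1\le\nu v\,e^{dz/2}$ in each of the cases $d=0,1,2$. Since $m-|A|\le q$, we conclude that
\[
\sum\Omega_l\le\exp\big(2\Lambda+(j-1)E+d\,zq/2\big).
\]

\paragraph{Step 5: conclusion.}
Multiply these bounds over the gaps, and charge each term $zq/2$ to the empty neighbour that caused it. By \eqref{eE}, a nonempty gap then contributes at most $e^{(j_l+1)\Lambda}$. An empty gap contributes at most $e^{zq}v^{-s}\le e^\Lambda$. The gaps $0$ and $L+1$ contribute a factor independent of $k$. Therefore
\[
\rho(m,K)\le(2m+2)\,e^\Lambda .
\]
Together with Step 2 and Theorem \ref{tCap}, this proves Theorem \ref{tOn}.\hfill$\Box$

\section{The proofs of the results on scalar cells}\label{sSc}

All goals in this section equal $K$. We specify a scalar cell by its free trajectory $U:[0,T]\to[0,K]$, a smooth bijection with $U'>0$. Its velocity is $g=U'\circ U^{-1}$, and its \emph{phase} is $U^{-1}(S)$. We prescribe increasing values of $U$ at some points and on some intervals, and interpolate smoothly elsewhere.

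We use the usual covering argument. If continuous maps and compact intervals satisfy $f_n(J_n)\supset J_{n+1}$ for all $n\ge1$, then there are $\tau_n\in J_n$ with $\tau_{n+1}=f_n(\tau_n)$.

\subsection{Proof of Theorem \ref{tThr}, Part (c)}

Single out one cell, called $*$. Divide the other $m-1\le2(K-2)$ cells into two nonempty groups of at most $K-2$ cells. The cell $*$ sends $1$ to every other cell. Each cell of a group $G$ sends $(K-2)/|G|\ge1$ to every other cell, so a whole group sends $K-2$. Note that $K\ge3$.

The cells of the groups have $U(t)=t/10$ on $[0,5]$ and
\[
U(6)=K-1.8,\quad U(7)=K-0.6,\quad U(12)=K-0.5,\quad U(13)=K .
\]
The cell $*$ has a free trajectory $V$ with
\begin{gather*}
V(2)=1.5,\quad V(3)=1.6,\quad V(4)=2.1,\quad V(5)=2.2,\\
V(6)=K-0.5,\quad V(9)=K-0.4,\quad V(12)=K .
\end{gather*}
Let $J_0=[2,3]$ and $J_1=[4,5]$. Call a state \emph{regular with parameter $\tau$} if $*$ and one group are at $0$, while the other group needs time $\tau$ to reach its goal.

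\emph{Suppose $\tau\in J_1$.} The latter group spikes after time $\tau$ and triggers $*$, because $V(\tau)>2$. The first group jumps to $K-1+\tau/10$. The new state is regular, with parameter
\[
f_1(\tau)=13-U^{-1}(K-1+\tau/10),\qquad f_1(J_1)=[1,6].
\]

\emph{Suppose $\tau\in J_0$.} The latter group spikes alone. The cell $*$ jumps to $V(\tau)+K-2\in[K-0.5,K-0.4]$. It reaches its goal after a further time
\[
f_0(\tau)=12-V^{-1}\big(V(\tau)+K-2\big),\qquad f_0(J_0)=[3,6].
\]
The first group jumps to a phase in $[6,7)$. If $\tau'=f_0(\tau)\in J_1$, this group has phase in $[10,12)$ when $*$ spikes, so $*$ triggers it. The remaining group then jumps to $K-1+\tau'/10$. The new state is regular, with parameter $f_1(\tau')$.

Thus $J_1$ covers both intervals and $J_0$ covers $J_1$. Every binary sequence without two consecutive zeros is the itinerary of the inter-spike times of some orbit. The groups alternate, and $*$ belongs to a cluster exactly when the corresponding symbol is $1$. Each finite word of this kind extends to a periodic sequence, so it gives a recurrent pattern. Hence $h\ge\log_2\varphi$. Robustness is checked in Subsection \ref{ssRob}.\hfill$\Box$

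\subsection{Proof of Theorem \ref{tSc}}

Name the cells $\alpha,\beta,1,\dots,n$, where $n=m-2$. Put $a=K-4$. The hypothesis gives $K\ge7$, $a<n$ and $2a-n=s-4\ge1$. All actions equal $1$, except that $\Delta_{j\beta}=1+2^{-j-2}$ for $j\in[n]$. We will realize every code
\begin{equation}\label{eCode}
\{\beta\},\ \{\alpha\}\cup D_1,\ \{\beta\},\ \{\alpha\}\cup D_2,\ \dots,\qquad |D_k|=a,\quad D_k\cup D_{k+1}=[n].
\end{equation}
Each set $D_k$ has $\binom a{s-4}$ possible successors. The successor relation is symmetric, so every finite piece extends to a periodic sequence. Hence realizing these codes gives the bound on $h$.

In \eqref{eCode}, each cell is sent at least $a+1=K-3$ after one of its spikes and up to the next one. This gives the bound on the protection factors.

\paragraph{The cells $\alpha$ and $\beta$.}
Let $u$ be the time from a spike of $\alpha$ to the next spike of $\beta$, and $\tau$ the time from there to the next spike of $\alpha$. Both will lie in $[1,2]$. Take
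\[
U_\alpha(t)=t/10\ \text{ on }[0,2],\qquad U_\alpha(t)=1+(t-3)/10\ \text{ on }[4,5],\qquad U_\alpha(6)=K .
\]
The pulse of $\beta$ advances the phase of $\alpha$ by $3$, so $\tau=3-u$.

Let $\eta=2^{-n-4}$. Take $U_\beta(t)=t+1$ on $[1,2]$, and give $\beta$ the constant velocity $\eta$ on $[K-3\eta,K]$. The cluster $\{\alpha\}\cup D$ sends it the pulse $K-3+\delta_D$, where $\delta_D=\sum_{j\in D}2^{-j-2}$. So the next value of $u$ is
\[
u'=(2-\delta_D-\tau)/\eta,\qquad\text{for }\ \tau\in J_D:=2-\delta_D-\eta\,[\tfrac12,\tfrac52].
\]
The intervals $J_D$ lie in $(1,2)$. They are disjoint, because distinct numbers $\delta_D$ differ by at least $4\eta$. Each is mapped onto $[\frac12,\frac52]$. By the covering argument, for every sequence $(D_k)$ we can choose the initial value of $u$ so that the successive times $\tau$ satisfy $\tau_k\in J_{D_k}$. It remains to make the other cells spike accordingly.

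\paragraph{The cells $1,\dots,n$.}
Choose a smooth function $\psi_i:[1,2]\to[-1,1]$ that equals $1$ on $J_D$ if $i\in D$, and $-1$ on $J_D$ if $i\notin D$. Fix $\xi\in(0,\frac14)$ so small that every function
\[
\phi_i(u)=3+u+\xi\,\psi_i(3-u)
\]
has positive derivative on $[1,2]$. Prescribe
\begin{gather*}
U_i(t)=t/10\ \text{ on }[0,2],\qquad U_i(\phi_i(u))=1+u/10\ \text{ for }u\in[1,2],\\
U_i(6-\xi)=1.3,\qquad U_i(6+\xi)=K-1.9,\qquad U_i(7)=K-1.7,\\
U_i(10)=K-1.6,\qquad U_i(11)=K-0.6,\qquad U_i(14)=K .
\end{gather*}
Suppose that $\{\alpha\}\cup D$ has just spiked, and that the cells of $[n]\setminus D$ are at level $K-1.7$. We also take this as the initial state, with a set $D_0$ such that $D_0\cup D_1=[n]$. Let $\tau=3-u\in J_{D'}$, where $D'$ is a successor of $D$.

A cell of $[n]\setminus D$ is in $(K-1.7,K-1.6)$ just before $\beta$ spikes. It jumps into $(K-0.7,K-0.6)$, and its phase is below $13$ when $\alpha$ spikes. So it does not spike earlier, and $\alpha$ triggers it. There is at least one such cell, because $a<n$.

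A cell $i\in D$ has phase $\phi_i(u)$ just after $\beta$ spikes. When $\alpha$ spikes, its phase is $\phi_i(u)+\tau=6+\xi\psi_i(\tau)$. If $i\in D'$, its level is $K-1.9$, so it is triggered by $\alpha$ together with $[n]\setminus D$. If $i\notin D'$, its level is $1.3$, and the whole cluster $\{\alpha\}\cup D'$ raises it only to $K-1.7$.

The next two clusters are therefore $\{\beta\}$ and $\{\alpha\}\cup D'$, and the assumed situation is restored with $D'$ in place of $D$. By induction, the code is \eqref{eCode}.\hfill$\Box$

\subsection{Robustness of the two examples}\label{ssRob}

In both examples, the clusters were decided by finitely many strict inequalities on compact sets of inter-spike times. These inequalities persist under small perturbations. The cells of a group may no longer reach their goals together, but the first to do so triggers the rest.

The cells that start each cluster were last reset two spiking instants earlier. So, for given clusters, each inter-spike time is still a continuous function of the preceding one, and this function is uniformly close to the unperturbed one. In each covering used above, the target intervals lie in the interior of the image. Hence the coverings persist, the same codes are realized, and the same bounds on $h$ hold.\hfill$\Box$

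\section{The proof of the golden ceiling}\label{sGold}

Lemma \ref{lNest} uses only the reset, the growth of $S_i$ between pulses, and the monotonicity of the rule \eqref{eAv}. So it holds for actions of any sign. Repeating the count of Section \ref{sUp} without the counters gives $2^h\le\rho(m,\infty)+1$.

Put $W(I)=\varphi^{-|I|}$. The edges leaving $I$ correspond to some of the pairs $(B,u)$ with $B\subset[m]\setminus I$ and $0\le u\le|I|$. The pair $(\emptyset,|I|)$ is not one of them. Therefore
\[
W(I)+\sum_{I\to I'}W(I')\le\sum_{B,u}\varphi^{-|B|-u}
\le\frac{(1+\varphi^{-1})^{m-|I|}}{1-\varphi^{-1}}=\varphi^{m+2}\,W(I).
\]
Since $W$ is positive, $\rho(m,\infty)+1\le\varphi^{m+2}$.

For the lower bound, let cells $1$ and $2$ spike alternately. Let each of the other cells follow any pattern without two consecutive spikes. Consecutive clusters are then nonempty and disjoint, so (O) holds. Hence $\rho(m,\infty)\ge\varphi^{m-2}$.

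It remains to prove the limit. Clearly $\rho(m,K)\le\rho(m,\infty)$. In $\Gamma(m,\infty)$, any two disjoint vertices are joined in both directions, so the graph is strongly connected. Thus the number $L_\ell$ of closed paths of length $\ell$ at the vertex $\{1\}$ satisfies $\limsup_\ell L_\ell^{1/\ell}=\rho(m,\infty)$.

Concatenate arbitrary closed paths of this kind, inserting after each one the tour $\{1\}\to\{2\}\to\dots\to\{m\}\to\{1\}$. Every cell then spikes in every $\ell+m$ consecutive clusters. So the resulting words satisfy (G) whenever $K>m(\ell+m)$. For these $K$,
\[
\rho(m,K)\ge L_\ell^{1/(\ell+m)} .
\]
Letting $K\to\infty$ and then $\ell\to\infty$ completes the proof of Theorem \ref{tGold}.\hfill$\Box$

\end{document}
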